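# AN INTERPOLATION PROOF OF IPSEN'S RESIDUAL BOUNDS FOR NORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system with a normal matrix, Ipsen bounded the GMRES residual norm in iteration $i$ from above and below by multiples of a weighted product of $i$ relative eigenvalue separations. The bounds apply in exact arithmetic for $1\le i\le d-1$, where $d$ is the number of eigenspaces in which the right-hand side has a component.

A short proof is given that needs no auxiliary lemmas. The lower bound is Lagrange's interpolation formula at the origin, followed by the Cauchy–Schwarz inequality. The upper bound comes from using one Lagrange polynomial as a residual polynomial. The argument lowers the constant in the upper bound from $\sqrt{(i+1)(d-i)}$ to $\sqrt{d-i}$. For each $i$ and $d$, this constant and Ipsen's lower constant $1/\sqrt{i+1}$ are best possible over the class of normal matrices.

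**Key words.** GMRES, MINRES, normal matrix, minimal residual, Lagrange interpolation, Fekete points

**AMS subject classification.** 15A06, 41A05, 65F10.

## 1. Introduction.

Applied to $Ax=b$ with a zero initial guess, GMRES [11] minimises $\|b-Az\|$ in iteration $i$ over all $z$ in

$$\mathcal K_i\equiv\operatorname{span}\{b,Ab,\ldots,A^{i-1}b\}.$$

MINRES [10] does the same for Hermitian matrices. When $A$ is normal, the minimum depends only on the eigenvalues of $A$ and on the lengths of the components of $b$ in the eigenspaces.

Ipsen [6, Theorem 6.1], see also [7], showed that $i+1$ suitably chosen eigenvalues and components already determine the minimum, up to factors that depend only on $i$ and the number of components. Her proof first merges multiple eigenvalues by plane rotations and then applies four lemmas. These express the residual norm through a pseudo-inverse, extract a submatrix of maximal determinant, compare its inverse with the pseudo-inverse by means of singular values, and compute a row of an inverse Vandermonde matrix [6, Lemmas 7.1, 7.5–7.7]. Our purpose is to prove the theorem without this apparatus.

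Later work has produced exact expressions for the residual norm. Liesen and Tichý [8] express it through the values of Lagrange polynomials at the origin in the next-to-last iteration, where there are exactly $i+1$ eigenvalues. Colbrook, Stepaniants and Townsend [2, proof of Theorem 10.1] treat the same case directly by interpolation. Our argument for the lower bound is this idea applied to a subset of the eigenvalues, and we claim no novelty for it. For a general iteration, the squared residual norm is a quotient of two sums of squared weighted Vandermonde determinants, taken over all subsets of $i+1$ and of $i$ eigenvalues [3, 9]. Deriving Ipsen's upper bound from this quotient takes further work, because replacing each term in the numerator by the largest one introduces a binomial coefficient.

We obtain the upper bound by exhibiting a single residual that satisfies it, so the minimal residual never has to be computed. Ipsen's eigenvalues are weighted Fekete points of the spectrum, and it is classical that the weighted Lagrange polynomials of such points are bounded by one (see [4] for Fekete points and [12] for weighted interpolation). The exchange argument behind this fact also appears, in matrix form, in [6, Lemma 7.5], which follows Gu and Eisenstat [5]. Related weighted extremal problems underlie the asymptotic analysis of conjugate gradients by Beckermann and Kuijlaars [1]. Our contribution is the observation that one of these Lagrange polynomials, normalised at the origin, proves the upper bound outright and with the optimal constant. We are not aware of an earlier proof along these lines.

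**1.1. Overview.** In §2 we state and prove the theorem, and compare the proof with the original one. In §3 we show that neither constant can be improved. The proof in §2 does not depend on §3.

**1.2. Notation.** Throughout, $\|\cdot\|$ is the Euclidean norm, $A$ is a complex normal matrix, possibly singular, and $b\ne0$. Write

$$b=b_1+\cdots+b_d,\qquad Ab_k=\lambda_kb_k,\qquad \beta_k\equiv\|b_k\|>0,$$

where the $b_k$ are the non-zero orthogonal projections of $b$ onto the eigenspaces of $A$. Thus the $\lambda_k$ are distinct and the $b_k$ are mutually orthogonal. The relative minimal residual norm is

$$\rho_i\equiv\min_{z\in\mathcal K_i}\frac{\|b-Az\|}{\|b\|}.$$

A *residual polynomial* for iteration $i$ is a polynomial $p$ of degree at most $i$ with $p(0)=1$. The vectors $b-Az$ with $z\in\mathcal K_i$ are exactly the vectors $p(A)b$ with $p$ a residual polynomial. By orthogonality,

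$$\|p(A)b\|^2=\sum_{k=1}^d\beta_k^2\,|p(\lambda_k)|^2. \tag{1.1}$$

## 2. One Lagrange Polynomial Is Almost as Good as GMRES.

We prove both bounds by interpolating at $i+1$ of the eigenvalues. A residual polynomial cannot be small at all of them, because its values there determine its value at zero. It can, however, vanish at all but one of them.

**THEOREM 2.1.** *Let $A$ be normal and $1\le i\le d-1$. Number the pairs $(\lambda_k,\beta_k)$ so that the first $i+1$ maximise*

$$W\equiv\prod_{j=1}^{i+1}\beta_j\prod_{l=j+1}^{i+1}|\lambda_l-\lambda_j|$$

*among all choices of $i+1$ pairs. Set*

$$\gamma_{i+1}\equiv\min_{1\le j\le i+1}\left\{\frac{\beta_j}{\|b\|}\prod_{l=1,\,l\ne j}^{i+1}\frac{|\lambda_l-\lambda_j|}{|\lambda_l|}\right\},$$

*where a term with a zero denominator counts as $+\infty$. Then*

$$\frac{1}{\sqrt{i+1}}\;\gamma_{i+1}\;\le\;\rho_i\;\le\;\sqrt{d-i}\;\gamma_{i+1}.$$

*Proof.* Scale $b$ so that $\|b\|=1$. In terms of the Lagrange polynomials

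$$\ell_j(t)\equiv\prod_{l=1,\,l\ne j}^{i+1}\frac{t-\lambda_l}{\lambda_j-\lambda_l},\qquad 1\le j\le i+1,$$

the definition reads $\gamma_{i+1}=\min_j\beta_j/|\ell_j(0)|$. This is finite, since at most one $\lambda_l$ is zero.

Every residual polynomial $p$ equals its interpolant, so $1=p(0)=\sum_j\ell_j(0)\,p(\lambda_j)$. Hence, by the Cauchy–Schwarz inequality and (1.1),

$$\gamma_{i+1}\le\sum_{j=1}^{i+1}\gamma_{i+1}|\ell_j(0)|\,|p(\lambda_j)|\le\sum_{j=1}^{i+1}\beta_j|p(\lambda_j)|\le\sqrt{i+1}\,\|p(A)b\|.$$

This is the lower bound.

For the upper bound, let $m$ be an index that attains the minimum in $\gamma_{i+1}$, and take the residual polynomial $p\equiv\ell_m/\ell_m(0)$. Replacing the pair $(\lambda_m,\beta_m)$ by $(\lambda_k,\beta_k)$, where $k>i+1$, multiplies $W$ by

$$\frac{\beta_k}{\beta_m}\prod_{l=1,\,l\ne m}^{i+1}\frac{|\lambda_k-\lambda_l|}{|\lambda_m-\lambda_l|}=\frac{\beta_k|\ell_m(\lambda_k)|}{\beta_m}=\frac{\beta_k|p(\lambda_k)|}{\gamma_{i+1}}.$$

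Since $W$ is maximal, $\beta_k|p(\lambda_k)|\le\gamma_{i+1}$ for $k>i+1$. Equality holds for $k=m$, and $p$ vanishes at the remaining $i$ eigenvalues. Thus (1.1) gives $\|p(A)b\|^2\le(d-i)\,\gamma_{i+1}^2$. □

Theorem 2.1 has the hypotheses and the lower bound of [6, Theorem 6.1], and its upper bound is smaller by the factor $\sqrt{i+1}$. The source of this factor can be located. The proof in [6] estimates the norm of a matrix $B_2B_1^{-1}$ with $i+1$ columns, whose elements in our notation are $\beta_k\ell_j(\lambda_k)/\beta_j$. The proof above needs only column $m$.

The statement of [6, Theorem 6.1] has "max" in the definition of $\gamma_{i+1}$. This is a misprint: the proof given there yields "min", which is also what appears in [6, Theorem 5.2]. The next example shows that the correction is necessary.

**EXAMPLE 1.** Let $A=\operatorname{diag}(1,4)$, $b=(1\;\;1)^T$ and $i=1$. Then $\rho_1=3/\sqrt{34}$, and the two terms in the definition of $\gamma_2$ are $3/\sqrt{32}$ and $3/\sqrt2$. The larger term would give the false lower bound $3/2$. The smaller one gives

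$$\frac38\le\frac{3}{\sqrt{34}}\le\frac{3}{\sqrt{32}}.$$

The proof also covers Ipsen's model problem [6, Theorem 5.2], in which eigenvalues are counted with multiplicity. The upper bound again improves by the factor $\sqrt{i+1}$.

**COROLLARY 2.2.** *Let $A=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$ have at least $i+1\ge2$ distinct eigenvalues, and let all elements of $b$ equal one. Number the eigenvalues so that the first $i+1$ maximise $\prod_{1\le j<l\le i+1}|\lambda_l-\lambda_j|$. Then, with zero denominators treated as above,*

$$\frac{\mu}{\sqrt{n(i+1)}}\le\rho_i\le\sqrt{\frac{n-i}{n}}\;\mu,\qquad\text{where}\quad \mu\equiv\min_{1\le j\le i+1}\prod_{l=1,\,l\ne j}^{i+1}\frac{|\lambda_l-\lambda_j|}{|\lambda_l|}.$$

*Proof.* After $b$ is scaled to unit norm, (1.1) holds with $n$ terms and $\beta_k=1/\sqrt n$. The maximal product is positive, so $\lambda_1,\ldots,\lambda_{i+1}$ are distinct. The proof of Theorem 2.1 uses no other distinctness, and therefore applies with $n$ in place of $d$. □

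## 3. The Constants Cannot Be Improved.

We show that the simple choice of polynomial in §2 loses nothing in the worst case, and that the lower bound is sharp as well. The upper constant cannot be reduced even for a fixed non-singular matrix.

**THEOREM 3.1.** *Let $1\le i\le d-1$.*

1. *Let $A$ be any non-singular normal matrix with $d$ distinct eigenvalues. As $b$ ranges over the vectors with a non-zero component in each eigenspace, the supremum of $\rho_i/\gamma_{i+1}$ is $\sqrt{d-i}$.*
2. *For some such matrix, the infimum of $\rho_i/\gamma_{i+1}$ over the same vectors is $1/\sqrt{i+1}$.*

*Proof.* In view of Theorem 2.1, it suffices to approach the two values.

For the first statement, fix any numbering of the eigenvalues and put $q(t)\equiv\prod_{l=1}^i(1-t/\lambda_l)$. For $s>0$ choose $b$ with

$$\beta_1=\cdots=\beta_i=s,\qquad\beta_k=1/|q(\lambda_k)|,\quad k>i.$$

If a choice of $i+1$ eigenvalues includes $\lambda_1,\ldots,\lambda_i$, then $W$ is a positive multiple of $s^i$. For all other choices $W=O(s^{i-1})$ as $s\to\infty$. Hence for large $s$ every maximising choice consists of $\lambda_1,\ldots,\lambda_i$ and one $\lambda_k$ with $k>i$. In the minimum that defines $\|b\|\gamma_{i+1}$, the term belonging to $\lambda_k$ is $\beta_k|q(\lambda_k)|=1$, while the other terms are positive multiples of $s$. Therefore $\|b\|\gamma_{i+1}=1$ for large $s$.

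Let $p_s$ be a residual polynomial that minimises (1.1). For large $s$, Theorem 2.1 gives $s|p_s(\lambda_l)|\le\sqrt{d-i}$ for $l\le i$. Thus $p_s$ tends to $q$ at the $i+1$ distinct points $0,\lambda_1,\ldots,\lambda_i$, and by interpolation at every point. Consequently

$$\left(\frac{\rho_i}{\gamma_{i+1}}\right)^2=\|p_s(A)b\|^2\ge\sum_{k=i+1}^d\frac{|p_s(\lambda_k)|^2}{|q(\lambda_k)|^2}\longrightarrow d-i\qquad\text{as } s\to\infty.$$

For the second statement, let $A=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$, where $\lambda_1,\ldots,\lambda_{i+1}$ are the zeros of $f(t)\equiv t^{i+1}-1$ and $\lambda_k=k$ for $k>i+1$. Choose $\beta_k=1$ for $k\le i+1$ and $\beta_k=\epsilon>0$ otherwise. For small $\epsilon$ the roots of unity maximise $W$, because every other choice has $W=O(\epsilon)$. For $j\le i+1$,

$$\prod_{l=1,\,l\ne j}^{i+1}\frac{|\lambda_l-\lambda_j|}{|\lambda_l|}=|f'(\lambda_j)|=i+1,$$

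so $\gamma_{i+1}=(i+1)/\|b\|$. Since $\rho_i\le1$,

$$\frac{\rho_i}{\gamma_{i+1}}\le\frac{\|b\|}{i+1}\longrightarrow\frac1{\sqrt{i+1}}\qquad\text{as }\epsilon\to0.\qquad\square$$

The first statement applies in particular to Hermitian positive-definite matrices. Hence the constant $\sqrt{d-i}$ is also optimal for MINRES on definite systems.
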